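# Graph Neural Networks under Strong Finite-Range Interference: Depth Bounds and Crystallization on Random Geometric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Transferability theorems say that a Graph Neural Network (GNN) behaves alike on small and large wireless networks. They do not say how good a transferable policy can be. We answer this question, up to absolute constants, for sum-rate maximization on planar Poisson Random Geometric Graphs (RGGs). We assume equal direct gains, interference that is strong between neighbors and zero otherwise, and no binding power budget. On large networks of mean degree $\Delta\ge1$, the best $T$-hop GNN falls short of an ideal triangular grid of transmitters by a fraction $\Theta(1/T+1/\sqrt\Delta)$, and the centralized optimum by $\Theta(1/\sqrt\Delta)$. Hence $\Theta(1/\varepsilon)$ hops are necessary and sufficient for $\varepsilon$-optimality once $\Delta$ exceeds a constant times $\varepsilon^{-2}$. The lower bound holds for every translation-equivariant local architecture. The upper bound uses a wide GNN with random input features, and any $T$-hop policy that matches it on a training network of side $4T+16$ connection radii keeps the same order of performance at all larger sizes. The main step is to show that near-optimal schedules crystallize.

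## 1. Introduction

Graph Neural Networks (GNNs) are a standard parameterization of wireless resource allocation policies [4]. Their weights are shared among users, so a policy fitted on a small network can be run on a large one. Guarantees for this practice are known for dense graphs [5] and for sparse graph limits [6, 7].

Garcia Camargo, Wang and Ribeiro [1] study the case most relevant to communications, the sparse Random Geometric Graph (RGG). They pass between scales through a deterministic grid, assuming that the RGG and the grid have close adjacency matrices. Their later papers [2, 3] keep this assumption and treat conflict graphs as well. These results compare a policy with itself at two sizes, or take a small training loss as a hypothesis. They leave open how close a transferable policy can come to the optimum, and what depth that requires.

Other work answers parts of this question. Local approximation schemes exist for unit disk graphs [11]. Lower bounds on locality are known for specially chosen graphs [8, 9] and for tree-like random graphs [10], but these arguments do not apply to RGGs. Mitsche and Penrose [12] prove that the independence number per unit area of an RGG tends to the optimal packing density as the degree grows, without a rate.

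We determine the order of the loss for the sum-rate objective of [1] under strong finite-range interference (Assumption 2.1). We do not assume that the graph is near a grid. Instead we prove that the *active users* of any near-optimal schedule are.

- The optimum is below the sum rate of a triangular grid by a fraction of order $\Delta^{-1/2}$ on large networks, where $\Delta$ is the mean degree (Theorem 1). This gives the sharp rate in the planar result of [12].
- A disk packing within $\varepsilon$ of the optimal density is close to a single rigid lattice on most disks of radius $c/\varepsilon$ (Theorem 2).
- A translation-equivariant policy with receptive field $T$ cannot agree on a lattice over distances much larger than $T$. It therefore falls short of the grid by a fraction of order $1/T+\Delta^{-1/2}$, and a GNN attains this order (Theorem 3).
- This shortfall transfers from a training network of side $4T+16$ to all larger ones, up to a factor $4$ and an additive $O(1/T)$. No smoothness of the filters is needed (Theorem 4).

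Local hexagonal structure of near-optimal configurations is classical [13, 14], and Theil [15] proved crystallization for a class of smooth pair potentials. Theorem 2 controls positions over the full length $1/\varepsilon$, with arbitrary defects allowed. Its proof uses the div–curl lemma [16], in the spirit of compactness arguments for the eikonal equation [17]. We also borrow the linearity test of [18], Lipschitz percolation [19], and the random partitions of [20].

## 2. Power Allocation with Local Policies

A set of users shares one channel. User $i$ transmits with power $p_i\in[0,1]$ over a direct link of gain $1$, and suffers interference from user $j$ through a gain $s_{ij}$. Its rate, in nats, is
$$
r_i=\log\Big(1+\frac{p_i}{\mathsf{snr}^{-1}+\sum_{j\ne i}s_{ij}p_j}\Big).
$$
The utility of a policy is $\mathbb E\sum_i r_i$. We write $r_0=\log(1+\mathsf{snr})$ for the rate of a link that has full power and no interference. Throughout, $c$ and $C$ are positive absolute constants that may change from line to line.

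### 2.1. Random Geometric Graphs

The connection radius is the unit of length. The positions $x_i$ form a Poisson process of intensity $\lambda$ in $Q_\ell=[0,\ell]^2$, with $\ell\ge1$. The graph $G$ joins users $i\sim j$ when $|x_i-x_j|\le1$. Its adjacency matrix is $\mathbf A$ and its independence number is $\alpha(G)$. We assume that the mean interior degree $\Delta=\pi\lambda$ is at least $1$. It does not depend on $\ell$, so the graphs are sparse.

**Assumption 2.1** (Strong finite-range interference). If $i\not\sim j$, then $s_{ij}=0$. If $i\sim j$, then $s_{ij}=g(x_j-x_i,\zeta_{ij})\ge\gamma$, where $g$ is a fixed function, the $\zeta_{ij}$ are i.i.d. marks on pairs of users, and $0<\gamma\le1$. Moreover $r_0\ge1/\gamma$.

When the gain matrix is $\mathbf A$ itself, the assumption reads $\mathsf{snr}\ge e-1$, about $2.4$ dB. At high enough SNR it covers any path loss and fading that are bounded below within the connection radius.

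Let $\Lambda$ be the triangular lattice generated by $(1,0)$ and $(1/2,\sqrt3/2)$. It has area $a=\sqrt3/2$ per point. A *grid* is a rotated and translated copy of $\Lambda$, and is the densest arrangement of transmitters with spacing $1$. We measure a policy $\Phi$ against it by the *deficit*
$$
D_\ell(\Phi)=1-\frac{U_\ell(\Phi)}{r_0\ell^2/a},
$$
where $U_\ell(\Phi)$ is the utility on $Q_\ell$. We write $U^*_\ell$ and $D^*_\ell$ for the values of the centralized optimum.

We impose no power budget. The results also hold under any average budget $P_{\max}\ge\mathbb E\alpha(G)$, since the optimum and all the policies we construct activate independent sets.

### 2.2. Graph Neural Networks

A GNN with graph shift operator $\mathbf S$ has layers
$$
\mathbf Y_l=\sigma\Big(\sum_{k=0}^{K_l}\mathbf S^k\,\mathbf Y_{l-1}\mathbf H_{lk}\Big).
$$
Here $\mathbf S$ is a deterministic multiple of the adjacency or gain matrix. The GNN uses $T=\sum_lK_l$ *hops*. Its input may contain i.i.d. features $\xi_i$ and a shared random seed $\omega$, all independent of each other and of the network. Our lower bound applies to a much larger class.

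**Definition 2.1** (Local policy). Let $T\ge1$ be an integer. A policy is *$T$-local* if each $p_i$ is the same measurable function of the seed and of the users within distance $T$ of $x_i$. These users are described by their relative positions $x_j-x_i$, their features, and their mutual gains.

Every $T$-hop GNN is $T$-local, whatever its width, nonlinearity or training method. The class also allows Bernoulli sampling of the output, as in [1], and architectures that know exact distances and compass directions. It excludes absolute positions.

## 3. Optimality and Transferability of Graph Neural Networks on Random Geometric Graphs

All statements about rates are made for the model of Section 2, under Assumption 2.1. In this model the optimal sum rate is exactly $r_0\alpha(G)$ (Proposition A.1). We first locate this optimum.

**Theorem 1.** *For all $\Delta\ge1$ and $\ell\ge1$,*
$$
\frac{c}{\sqrt\Delta}-\frac8\ell\;\le\; D^*_\ell=1-\frac{a\,\mathbb E\alpha(G)}{\ell^2}\;\le\;\frac{C}{\sqrt\Delta}.
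$$

*Proof.* See Appendix A.2. ∎

For large $\Delta$, a policy that competes with the optimum must therefore nearly attain the grid density. The next result describes the schedules that do. A *packing* is a planar set whose points are at mutual distance at least $1$.

**Definition 3.1** (Ordered packing). A packing $X$ is *$\delta$-ordered* in the disk $B(z,R)$ if there is a grid $\Gamma$ such that all but at most $\delta R^2$ points of $\Gamma\cap B(z,R)$ are at distance less than $\delta$ from $X$.

The tolerance $\delta$ on positions does not grow with $R$. Users on opposite sides of the disk lie on the same rigid lattice.

**Theorem 2.** *For every $\delta>0$ there is $C_\delta$ with the following property. Let $\ell\ge1$ and $\varepsilon\ge1/\ell$, and let $X\subset Q_\ell$ be a packing with at least $(1-\varepsilon)\ell^2/a$ points. For every $R\ge1$, the set of $z\in Q_\ell$ such that $X$ is not $\delta$-ordered in $B(z,R)$ has area at most $C_\delta\,\varepsilon R\,\ell^2$.*

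*Proof.* See Appendix A.3. ∎

By Theorems 1 and 2, the optimal schedule of a large RGG is a perturbed grid over distances of order $\sqrt\Delta$. A local policy cannot produce such order far beyond its receptive field. This leads to the main result.

**Theorem 3.** *Let $T\ge1$ and $\Delta\ge1$.*

*(i) For every $\ell\ge1$ and every $T$-local policy $\Phi$, even one designed for this $\ell$ and $\Delta$,*
$$
D_\ell(\Phi)\ge c\Big(\frac1T+\frac1{\sqrt\Delta}\Big)-\frac9\ell .
$$

*(ii) There is a ReLU GNN $\Phi_T$ with shift operator $\mathbf A$, random input features and at most $T$ hops, depending only on $T$ and $\Delta$, such that for every $\ell\ge1$,*
$$
D_\ell(\Phi_T)\le C\Big(\frac1T+\frac1{\sqrt\Delta}\Big).
$$
*Its optimality gap $1-U_\ell(\Phi_T)/U_\ell^*$ is at most $C/T$ if $T\le e^{\Delta/400}$, and at most $C\log(2T)/T$ in all cases.*

*(iii) There is an absolute $c_0>0$ such that, if $T\le c_0\min(\sqrt\Delta,\ell)$, then*
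$$
\frac cT\;\le\;\inf_{\Phi}\Big(1-\frac{U_\ell(\Phi)}{U^*_\ell}\Big)\;\le\;\frac CT .
$$
*The infimum may be taken over $T$-hop GNNs or over all $T$-local policies.*

*Proof.* See Appendix A.4. ∎

For small $\varepsilon$, on networks with $\Delta\ge C\varepsilon^{-2}$ and $\ell\ge C/\varepsilon$, a gap of $\varepsilon$ thus takes $\Theta(1/\varepsilon)$ hops. More width, more data or larger training graphs cannot reduce this order.

The obstruction comes from translation equivariance, the symmetry that the transferability argument of [1] exploits. It disappears when users know where they are.

**Proposition 3.1.** *A policy that uses absolute positions, a shared seed and one hop of communication achieves $D_\ell\le C\sqrt{\log(2\Delta)/\Delta}$ for all $\ell\ge1$.*

*Proof.* Put $h=\sqrt{\log(2\Delta)/\Delta}$. We may assume $h\le1/2$, since $D_\ell\le1$ always. Use the seed to shift $(1+2h)\Lambda$ uniformly at random. A user transmits if it is at distance less than $h$ from a site and no user is closer to that site. All its competitors are its neighbors, and the active users form an independent set. For a Poisson process on the whole plane, the active users have intensity $(1-e^{-\Delta h^2})/(a(1+2h)^2)$. Deleting the users outside $Q_\ell$ deactivates nobody inside. Hence $D_\ell\le4h+1/(2\Delta)$. ∎

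Finally we turn to transfer across scales. A direct estimate would discard a boundary layer of width $T$ in a training network of side $\ell_0$. That costs $T/\ell_0$, so preserving a deficit of order $1/T$ would need $\ell_0\gtrsim T^2$. In fact a side of order $T$ is enough.

**Theorem 4.** *Let the same $T$-local policy $\Phi$ be run, at the same density, on networks of sides $\ell\ge\ell_0\ge4T+16$. Then*
$$
D_\ell(\Phi)\le4D_{\ell_0}(\Phi)+\frac{17}{\ell_0}.
$$
*In particular, if $U_{\ell_0}(\Phi)\ge U_{\ell_0}(\Phi_T)$, then $D_\ell(\Phi)\le C(1/T+1/\sqrt\Delta)$ for all $\ell\ge\ell_0$.*

*Proof.* See Appendix A.5. ∎

The last hypothesis holds for every maximizer of the expected training utility over a class of $T$-local policies that contains $\Phi_T$. Training networks with $O(\Delta T^2)$ users therefore suffice. By Theorem 3(i), retraining at any scale $\ell\ge CT$ improves the deficit by at most a constant factor.

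## 4. Concluding remarks

Under strong finite-range interference, the best deficit of a $T$-hop policy on a large RGG has order $1/T+1/\sqrt\Delta$. The second term is the cost of finding a grid among random points. The first is the cost of agreeing on that grid locally.

The results have several limits. For $T\gg\sqrt\Delta$ we determine the order of the deficit, but bound the gap to the optimum only from above. The constants in the lower bounds come from compactness arguments and are not explicit. The GNN $\Phi_T$ is very wide, and we do not claim that gradient descent finds it. Untruncated path loss, Rayleigh fading and binding power budgets are not covered.

## A. Appendix

### A.1. Preliminaries

#### A.1.1. From Rates to Packings

The link between sum rate and independent sets is known from hardness proofs [22]. We need a version that holds user by user, which we obtain from the Caro–Wei rounding [23].

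Given powers $p$, put $t_i=p_i/(p_i+\sum_{j\sim i}p_j)$, with $t_i=0$ if $p_i=0$. Give each user an independent exponential clock of rate $p_i$. The *rounding* $X$ is the set of positions of the users whose clocks ring before those of all their neighbors. It is an independent set, hence a packing, and it contains $x_i$ with conditional probability $t_i$. For a $T$-local policy, whether $x_i\in X$ depends only on the seed and on the marked users within distance $T+1$.

**Proposition A.1.** *For every allocation, $r_i\le r_0t_i$. Consequently $\max_p\sum_ir_i=r_0\alpha(G)$.*

*Proof.* Put $\beta=\gamma-\mathsf{snr}^{-1}$. It lies in $(0,1)$ because $\mathsf{snr}>r_0\ge1/\gamma$. Since $p_i\le1$, the denominator in $r_i$ is at least $p_i/\mathsf{snr}+\gamma\sum_{j\sim i}p_j$. Hence $r_i\le\varphi(t_i)$, where
$$
\varphi(t)=\log(\gamma+(1-\beta)t)-\log(\gamma-\beta t).
$$
The function $\varphi(t)-r_0t$ vanishes at $0$ and $1$, and its derivative at $0$ is $1/\gamma-r_0\le0$. Its second derivative is increasing, so it is first concave and then convex. It is nonpositive on the concave part by the tangent at $0$, and on the convex part by its values at the endpoints.

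Thus $\sum r_i\le r_0\sum t_i\le r_0\alpha(G)$, since $\sum t_i$ is the mean size of the rounding. Full power on a maximum independent set attains the bound. ∎

#### A.1.2. The Wasted Area of a Packing

For a point $x$ of a packing $X$, let $W_x$ be its Voronoi cell intersected with $B(x,1)$. We use Fejes Tóth's theorem [13]: *every Voronoi cell of a packing has area at least $a$, with equality only for the regular hexagon of inradius $1/2$.* The same holds for $W_x$, because $W_x$ contains the Voronoi cell of $x$ in any maximal packing that extends $X$.

Put $w_x=1-a/|W_x|\ge0$. Define the *waste* $w:\mathbb R^2\to[0,1]$ to be $w_x$ on $W_x$, and $1$ outside all the cells. If $X\subset Q_\ell$ and $Q^+=[-1,\ell+1]^2$, then
$$
\int_{Q^+}w=(\ell+2)^2-a|X|. \tag{1}
$$
For the rounding of any policy, local or not, Proposition A.1 shows that
$$
\mu=w\,dz+a\sum_i\big(t_i-r_i/r_0\big)\,\delta_{x_i}
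$$
is a sum of two nonnegative measures. By (1) and $\mathbb E|X|=\mathbb E\sum t_i$,
$$
\mathbb E\int_{Q^+}w\;\le\;\mathbb E\mu(Q^+)=\ell^2D_\ell+4\ell+4\;\le\;\ell^2\Big(D_\ell+\frac8\ell\Big). \tag{2}
$$
In particular $D_\ell\ge-8/\ell$.

Let $e_1,\dots,e_6$ be the unit vectors of $\Lambda$, and let $O_\theta$ be the rotation by $\theta$.

**Proposition A.2.** *There is $w_0>0$ such that the following holds whenever $w_x\le w_0$. The cell $W_x$ is a hexagon. Its neighbors $y_1,\dots,y_6$ are the only other points of $X$ within distance $3/2$ of $x$. For some $\theta_x\in(-\pi/6,\pi/6]$,*
$$
|y_k-x-O_{\theta_x}e_k|\le Cw_x\qquad(k=1,\dots,6). \tag{3}
$$

*Proof.* Take a sequence of packings with $x=0$ and $w_x\to0$. Along a subsequence they converge locally to a packing whose cell at $0$ has area $a$. In the limit, $0$ has six neighbors at the vertices of a regular unit hexagon. Any further point is within angle $\pi/6$ of one of them, and hence has norm at least $\sqrt3$. This proves the first two claims for small $w_0$, and it proves (3) with an error that tends to $0$ with $w_0$.

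For the linear bound, write $|y_k-x|=1+d_k$, and let $\phi_k$ be the angles between consecutive neighbors. The hexagon with the same normals and all sides at distance $1/2$ from $x$ has area $\frac14\sum\tan(\phi_k/2)\ge a$, by convexity. The cell contains this hexagon. It also contains disjoint rectangles of heights $d_k/2$ over the middle halves of its sides. So $\sum d_k\le C(|W_x|-a)\le Cw_x$.

The constraint $|y_k-y_{k+1}|\ge1$ now gives $\phi_k\ge\pi/3-Cw_x$. The six angles sum to $2\pi$, so $|\phi_k-\pi/3|\le Cw_x$, which gives (3). ∎

We call such points and their cells *regular*. Outside the regular cells, $w\ge w_0$. Every point of $X$ is the neighbor of a bounded number of regular points. If $x$ and $y$ are regular neighbors, then (3) applied at both gives
$$
\operatorname{dist}\big(\theta_x-\theta_y,\tfrac\pi3\mathbb Z\big)\le C(w_x+w_y). \tag{4}
$$

### A.2. Proof of Theorem 1

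#### A.2.1. Finding a Grid among the Users

We use the Lipschitz percolation theorem [19]. *There is $p_*<1$ such that, if the sites of $\mathbb Z^2\times\{1,2,\dots\}$ are open independently with probability $p_*$, then almost surely there is a function $F$ with every $(u,F(u))$ open and with $|F(u)-F(u')|\le1$ for nearest neighbors $u,u'$. For the pointwise smallest such function, $F(0)$ has an exponential tail.*

Extend the Poisson process to the plane. Define $h$ by $1-e^{-\lambda h^2}=p_*$, so that $h$ is a constant multiple of $\Delta^{-1/2}$. We may assume $h\le1/40$, since otherwise the upper bound is trivial.

Shift $(1+4h)\Lambda$ uniformly at random and identify it with $\mathbb Z^2$ through its generators. For a site $u$ and $1\le j\le J=\lfloor1/(4h)\rfloor$, call $(u,j)$ open if the square $u+[(j-1)h,jh)\times[0,h)$ contains a user. These squares lie within distance $0.26$ of their sites and are disjoint. For $j>J$, use independent coins of probability $p_*$.

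Whenever $F(u)\le J$, select the leftmost user in square $(u,F(u))$. At adjacent sites of the triangular lattice, $F$ differs by at most $2$. The displacements of the two selected users then differ by at most $\sqrt{10}\,h<4h$, so the users are more than $1$ apart. Users selected at nonadjacent sites are at least $\sqrt3-0.52>1$ apart.

The selected users thus form a stationary independent set. Its intensity is
$$
\frac{\mathbb P(F(0)\le J)}{a(1+4h)^2}\ge\frac{1-Ch}{a}.
$$
Restricting it to $Q_\ell$ gives $D_\ell^*\le Ch$.

#### A.2.2. Straighter Rows Are Rare

Put $\varepsilon=c_1/\sqrt\Delta$ and $k=\lceil\sqrt\Delta\rceil+1$, where $c_1$ is a small constant. Note that $k\varepsilon\le3c_1$. Let $X$ be a maximum independent set. We show that the event $\int_{Q^+}w\le\varepsilon\ell^2$ has probability at most $1/2$. Then (2) gives $D_\ell^*\ge\varepsilon/2-8/\ell$.

On this event $|X|\ge\ell^2/(2a)$ and $\sum_xw_x\le2\varepsilon|X|$. An *arc* is an ordered pair $(x,y)$ of regular neighbors. Its *successor* is $(y,y')$, where $y'$ is the neighbor of $y$ opposite to $x$, provided that $y'$ is regular. The successor map is injective.

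There are at least $(6-C\varepsilon)|X|$ arcs, and at most $C\varepsilon|X|$ of them have no successor. Hence at least $(6-Ck\varepsilon)|X|\ge4|X|$ arcs begin a row $y_0,\dots,y_k$ of $k$ successive arcs.

By (3), the second differences $d_i=y_{i+1}-2y_i+y_{i-1}$ satisfy $|d_i|\le Cw_{y_i}$. For each $i$, a given point occurs as $y_i$ in at most six rows. By Markov's inequality, at least $|X|\ge\ell^2/2$ rows satisfy
$$
|y_1-y_0|\le2,\qquad \sum_{i=1}^{k-1}|d_i|\le t:=C_1k\varepsilon, \tag{5}
$$
with $C_1$ absolute. For small $c_1$ we have $t<1/2$. Every step of such a row is then within $1/2$ of its first step, so its points are distinct.

The set of $(d_1,\dots,d_{k-1})$ allowed by (5) has volume $(2\pi)^{k-1}t^{2k-2}/(2k-2)!\le(C\varepsilon^2)^{k-1}$. By the factorial moment formula for Poisson processes, the expected number of tuples of distinct users satisfying (5) is at most
$$
4\pi\lambda^2\ell^2(C\lambda\varepsilon^2)^{k-1}\le C\Delta^2\ell^2(Cc_1^2)^{\sqrt\Delta}.
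$$
For small $c_1$ this is at most $\ell^2/4$, uniformly in $\Delta\ge1$. Markov's inequality completes the proof. ∎

### A.3. Proof of Theorem 2

#### A.3.1. Order Propagates to Twice the Radius

Defects may prevent us from labeling the points of a packing consistently by lattice sites. We therefore work with their phases modulo $\Lambda$, which need no labels. We use the div–curl lemma [16]: *if planar vector fields $J,J'$ converge weakly in $L^2$ and their divergences converge strongly in $H^{-1}$, then $\det(J,J')$ converges in distributions to the determinant of the limits.* By bilinearity it applies to complex fields.

**Proposition A.3.** *There is $\delta_0>0$ such that for every $\delta\in(0,\delta_0]$ there are $\eta>0$ and $R_0\ge1$ with the following property. If $R\ge R_0$, if $X$ is $\delta_0$-ordered in $B(z,R)$, and if $\int_{B(z,4R)}w\le\eta R$, then $X$ is $\delta$-ordered in $B(z,2R)$.*

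*Proof.* Write $B_\rho=B(0,\rho)$. If the claim fails, there is a sequence of counterexamples with $z=0$, $R\to\infty$ and $\int_{B_{4R}}w=o(R)$. After a rotation, the grid in the hypothesis is $u_0+\Lambda$. We pass to subsequences freely. Note that $\sum_{x\in B_{4R-1}}w_x=o(R)$, and that regular cells cover all of $B_{3R}$ except for area $o(R)$.

*Step 1: three almost divergence-free fields.* Let $q_1=(0,4\pi/\sqrt3)$, and let $q_2,q_3$ be its rotations by $\pm2\pi/3$. Then $q_1+q_2+q_3=0$, and $\Lambda$ is exactly the set where $\langle q_1,\cdot\rangle$ and $\langle q_2,\cdot\rangle$ lie in $2\pi\mathbb Z$. On a regular cell $W_x$, define
$$
\psi_j(z)=e^{\mathrm i\langle O_{\theta_x}q_j,\,z-x\rangle-\mathrm i\langle q_j,z\rangle},\qquad
J_j=\Big(\frac\pi6-|\theta_x|\Big)\,\psi_j\,(q_j+O_{\theta_x}q_j),\qquad
\Theta=e^{6\mathrm i\theta_x}.
$$
Set all of them to zero elsewhere. Then $\psi_1\psi_2=\overline{\psi_3}$ almost everywhere, and likewise for permuted indices. Inside each cell $\operatorname{div}J_j=0$, because
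$$
\langle O_{\theta_x}q_j-q_j,\;O_{\theta_x}q_j+q_j\rangle=0 .
$$

Consider the edge between a regular point $x$ and a neighbor $y$, and put $s=w_x+w_y$. We claim that $J_j$ and $\Theta$ jump by at most $Cs$ across it. If $y$ is not regular, this holds because $s\ge w_0$. If $y$ is regular, the claim for $\Theta$ follows from (4). For $J_j$, (4) leaves two cases.

- Both angles are within $Cs$ of $\pm\pi/6$. Then $|J_j|\le Cs$ on both sides.
- We have $|\theta_x-\theta_y|\le Cs$. Then at a point $z$ of the edge the two phases differ by
$$
\langle O_{\theta_x}q_j,y-x\rangle+\langle(O_{\theta_x}-O_{\theta_y})q_j,z-y\rangle,
$$
which lies in $2\pi\mathbb Z+O(s)$ by (3). The other factors of $J_j$ differ by $O(s)$.

Summing over edges, the measures $\operatorname{div}J_j$ and $\nabla\Theta$ have total variation $o(R)$ in $B_{3R}$.

Rescale by $\tilde f(z)=f(Rz)$. The total variations of $\operatorname{div}\tilde J_j$ and $\nabla\tilde\Theta$ in $B_3$ then tend to $0$. It follows that $\operatorname{div}\tilde J_j\to0$ in $H^{-1}(B_3)$. Indeed, take a test function $\phi$ with $\|\phi\|_{H^1}\le1$ and truncate it at height $M$. This gives
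$$
|\langle\operatorname{div}\tilde J_j,\phi\rangle|\le M\cdot o(1)+C\int_{|\phi|>M}|\nabla\phi|\le M\cdot o(1)+C/M .
$$

*Step 2: the orientation converges.* By the Poincaré inequality for functions of bounded variation, $\tilde\Theta$ converges in $L^1(B_3)$ to a constant. This constant has modulus one, and we write it as $e^{6\mathrm i\theta}$ with $|\theta|\le\pi/6$.

We now use the order in $B_R$. For all but $(C\delta_0+o(1))R^2$ points $u$ of $(u_0+\Lambda)\cap B_R$, the following holds: $u$ and its six neighbors are within $\delta_0$ of $X$, and the point $x$ near $u$ has $w_x=o(1)$. For such $x$, (3) gives $\theta_x=O(\delta_0)+o(1)$. Hence $\psi_1=e^{-\mathrm i\langle q_1,u_0\rangle}+O(\delta_0)+o(1)$ on $W_x$. These cells cover all but a fraction $O(\delta_0)+o(1)$ of $B_R$. We fix the absolute constant $\delta_0$ so small that
$$
|\theta|\le\frac\pi{12},\qquad\Big|\int_{B_1}\tilde\psi_1\Big|\ge\frac\pi2\quad\text{for large }R. \tag{6}
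$$
Since $|\theta|<\pi/6$, the rescaled angles $\theta_x$ converge to $\theta$ in measure on $B_3$.

*Step 3: the phases converge strongly.* Let $m_j$ be the weak-* limit of $\tilde\psi_j$ in $L^\infty(B_3)$, and put $v_j=q_j+O_\theta q_j$. The $v_j$ are pairwise independent and sum to zero. By Step 2, $\tilde J_j$ converges weakly to $(\pi/6-|\theta|)m_jv_j$. This limit is divergence-free, so $m_j$ is constant in the direction $v_j$.

Apply the div–curl lemma to $\det(\tilde J_1,\tilde J_2)$, and use $\psi_1\psi_2=\overline{\psi_3}$. After cancelling the nonzero factor $(\pi/6-|\theta|)^2\det(v_1,v_2)$, and repeating for the other two pairs, we obtain
$$
m_1m_2=\overline{m_3},\qquad m_2m_3=\overline{m_1},\qquad m_3m_1=\overline{m_2}.
$$
So at almost every point the three moduli are all $0$ or all $1$. Their common value is invariant in the directions $v_1$ and $v_2$, hence constant on $B_3$. By (6) it is $1$. Since $|\tilde\psi_j|\le1=|m_j|$, the convergence $\tilde\psi_j\to m_j$ is strong in $L^2$. Moreover $m_1m_2m_3=1$.

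*Step 4: the limits are plane waves.* For small $h$, let $\partial_hm(z)=m(z+h)\overline{m(z)}$. If $h$ is parallel to $v_1$, then $\partial_hm_2=\overline{\partial_hm_3}$. This function is invariant in both directions $v_2$ and $v_3$, so it is constant. If $h$ is parallel to $v_2$, then $\partial_hm_2=1$.

Thus $m_2(z+h)=\kappa(h)m_2(z)$ on $B_{5/2}$ for all small $h$. Pairing with a test function shows that $\kappa$ is smooth, and so $\nabla m_2=m_2\nabla\kappa(0)$. The same argument applies to each index. Hence $m_j=b_je^{\mathrm i\langle k_j,z\rangle}$ on $B_{5/2}$, with $|b_j|=1$ and $k_j$ real.

Invariance in the direction $v_j$ gives $k_j=\tau_jO_{\pi/2}v_j$, and $m_1m_2m_3=1$ gives $\sum k_j=0$. Up to a multiple, the only linear relation among the $v_j$ is $\sum v_j=0$. So all the $\tau_j$ equal one number $\tau$.

*Step 5: the plane waves describe a grid.* The function $m_1(\cdot/R)$ varies by $O(1/R)$ on each cell. If $\theta\ne0$, then on all but $o(R^2)$ cells $\psi_1$ stays a fixed $L^2$ distance from every constant. This contradicts strong convergence, so $\theta=0$.

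Therefore $v_j=2q_j$, and $\psi_j=e^{-\mathrm i\langle q_j,x\rangle}+o(1)$ on all but $o(R^2)$ cells $W_x$. Also
$$
q_j+\frac{2\tau}{R}O_{\pi/2}q_j=O_{2\tau/R}\,q_j+O(R^{-2}).
$$
By strong convergence, all but $o(R^2)$ points $x\in X\cap B_{2R}$ satisfy
$$
e^{\mathrm i\langle O_{2\tau/R}q_j,\,x\rangle}=\overline{b_j}+o(1)\qquad(j=1,2).
$$
Without the error term, the solutions of these two equations form a grid $\Gamma$. So these points lie within $o(1)$ of $\Gamma$, near distinct grid points.

The bound on the waste shows that $X$ has at least $4\pi R^2/a-O(R)$ points in $B_{2R-1}$. The grid has $4\pi R^2/a+O(R)$ points in $B_{2R}$. Hence all but $o(R^2)$ of them are within $o(1)$ of $X$. This contradicts the choice of the sequence. ∎

#### A.3.2. Iteration over Scales

We may assume $\delta\le\delta_0$. First we check that, after decreasing $\eta$, the condition
$$
\int_{B(z,4\rho)}w\le\eta\rho \tag{7}
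$$
by itself makes $X$ $\delta$-ordered in $B(z,\rho)$ when $1\le\rho\le2R_0$.

Under (7), every point of $X$ in $B(z,3\rho)$ has $w_x\le C\eta R_0$ and is regular. Some $x\in X$ lies within $3/2$ of $z$, since otherwise $w=1$ on $B(z,1/2)$. Each point of the grid $x+O_{\theta_x}\Lambda$ in $B(z,\rho)$ is joined to $x$ by a grid path of $O(R_0)$ steps inside $B(z,3\rho-1/2)$. Following this path in $X$ by means of (3) and (4) finds a point of $X$ within $O(\eta R_0^3)$ of its end. This is less than $\delta$ for small $\eta$.

Now suppose that (7) holds at every radius $\rho=2^{-k}R\ge1$, $k\ge0$. If $R\le2R_0$, then $X$ is $\delta$-ordered in $B(z,R)$ by the previous paragraph. Otherwise we start from the radius in $(R_0,2R_0]$ and reach the same conclusion by applying Proposition A.3 repeatedly.

It remains to measure the other centers. Those within $4R$ of the boundary have area at most $16R\ell\le16\varepsilon R\ell^2$. By (1), $\int_{Q_\ell}w\le9\varepsilon\ell^2$. By Fubini's theorem and Markov's inequality, the remaining centers that violate (7) at radius $\rho$ have area at most $(16\pi\rho/\eta)\cdot9\varepsilon\ell^2$. The radii sum to at most $2R$, which proves the theorem. ∎

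### A.4. Proof of Theorem 3

#### A.4.1. Local Policies Are Not Ordered

A grid is closed under $(u_1,u_2,u_3)\mapsto u_1+u_2-u_3$. We test this identity at random locations, as in [18].

**Proposition A.4.** *Let $\delta=10^{-4}$ and $R=200T$. Let $X$ be the rounding of a $T$-local policy. If $B(z,2R)\subset Q_\ell$, then $X$ is $\delta$-ordered in $B(z,R)$ with probability at most $1/2$.*

*Proof.* Condition on the seed and move $z$ to the origin. Extend the marked Poisson process to the plane and run the same policy. This does not change $X\cap B_{R+1}$. Now $X$ is a stationary packing, and its restrictions to sets more than $2T+2$ apart are independent. Its intensity is at most $4/\pi$, so any fixed location is within $4\delta$ of $X$ with probability at most $64\delta^2$.

Draw $z_1,z_2,z_3$ independently and uniformly from $B_{R/4}$, and put $z_4=z_1+z_2-z_3$. For $k\le3$, let $y_k$ be the point of $X\cap B(z_k,1)$ nearest to $z_k$. The test *passes* if the three points exist and $y_1+y_2-y_3$ is within $4\delta$ of $X$.

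Each $z_k$ with $k\le4$, and each $z_4-z_k$ with $k\le3$, has density at most $16/(\pi R^2)$. So $z_4$ is within $2T+8$ of one of $z_1,z_2,z_3$ with probability at most $48(2T+8)^2/R^2\le0.12$. For all other values of the $z_k$, the set $X\cap B(z_4,4)$ is independent of $(y_1,y_2,y_3)$. Thus
$$
\mathbb P(\text{pass})\le0.12+64\delta^2 .
$$

Suppose next that $X$ is $\delta$-ordered, with grid $\Gamma$. At most $\delta R^2$ grid points in $B_R$ lack a partner in $X$ within distance $\delta$. With probability at least $1-1024\delta$ over the $z_k$, none of them is within distance $4$ of $z_1,\dots,z_4$.

In that case the test passes. The covering radius of $\Gamma$ is $1/\sqrt3$, and $1/\sqrt3+\delta<1$, so the $y_k$ exist. Let $u_k$ be the grid point nearest to $y_k$. Its partner is at distance less than $1$ from $y_k$, and therefore equals $y_k$. The grid point $u_1+u_2-u_3$ is within $4$ of $z_4$, so it has a partner. This partner is within $4\delta$ of $y_1+y_2-y_3$.

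Hence $\mathbb P(\text{ordered})\le(0.12+64\delta^2)/(1-1024\delta)<1/2$. ∎

*Proof of part (i).* Suppose first that $\ell\ge8R$. By Proposition A.4, the centers at which $X$ is not ordered have expected area at least $\ell^2/8$. Apply Theorem 2 with the random value
$$
\varepsilon=\frac1{\ell^2}\int_{Q^+}w+\frac1\ell ,
$$
which is admissible by (1). By (2), $\mathbb E\varepsilon\le D_\ell(\Phi)+9/\ell$. Taking expectations gives $1/8\le C_\delta R\,(D_\ell(\Phi)+9/\ell)$, that is,
$$
D_\ell(\Phi)\ge\frac cT-\frac9\ell .
$$
If $\ell<8R=1600T$, the same inequality follows from $D_\ell\ge-8/\ell$. Since $D_\ell(\Phi)\ge D^*_\ell$, averaging it with the lower bound of Theorem 1 proves (i). ∎

#### A.4.2. A Local Rule with Matching Loss

We use the partition and the volume-ratio estimate of [20]. Let $N_k(i)$ be the set of users within $k$ hops of $i$. Fix $m\ge1$. Give the users i.i.d. uniform labels in $[0,1]$, and let the seed choose $\nu$ uniformly from $\{m+1,\dots,2m\}$.

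The *leader* of $i$ is the user with the smallest label in $N_\nu(i)$. A user is *safe* if all its neighbors have the same leader as it does. For each leader, activate a maximum independent set among the safe users with that leader, breaking ties by the order of the labels. Safe users with different leaders are not adjacent, so the output $I$ is independent. The decision of $i$ depends only on $\nu$ and on the labeled graph induced on $N_{6m+1}(i)$.

User $i$ is safe if the smallest label of $N_{\nu+1}(i)$ lies in $N_{\nu-1}(i)$. Given $G$ and $\nu$, it is therefore unsafe with probability at most
$$
1-\frac{|N_{\nu-1}(i)|}{|N_{\nu+1}(i)|}\le\log\frac{|N_{\nu+1}(i)|}{|N_{\nu-1}(i)|}.
$$
Fix a maximum independent set $I^*$ without looking at the labels or the seed. The size of $I$ is at least the number of safe users in $I^*$. The average over $\nu$ telescopes, and gives
$$
\mathbb E[\alpha(G)-|I|]\le\frac2m\,\mathbb E\sum_{i\in I^*}\log\frac{|N_{2m+1}(i)|}{|N_m(i)|}. \tag{8}
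$$

Divide $Q_\ell$ into $\lceil3\ell\rceil^2\le16\ell^2$ equal boxes, of side between $1/4$ and $1/3$. Users in equal or touching boxes are adjacent, so each box contributes at most one term to (8).

Fix a box. Let $S$ be the union of the boxes at most $m$ steps from it in each coordinate. Let $S'$ be the part of $Q_\ell$ within distance $2m+1$ of it. Then $|S'|\le C|S|$, also near the boundary and when $m>\ell$. Write $\#$ for the number of users in a region. We bound the term of this box in two ways.

- It is at most $\log(1+\#S')$. By Jensen's inequality, its mean is at most $\log(1+16\Delta m^2)$.
- If no box of $S$ is empty, then $N_m(i)$ contains all users in $S$. The term is then at most $2\#(S'\setminus S)/(1+\#S)$. By independence, this has mean at most $2|S'|/|S|\le C$. The cases in which some box of $S$ is empty contribute at most $(2m+1)^2e^{-\lambda/16}\,\mathbb E\#S'\le C\Delta m^4e^{-\lambda/16}$.

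The second bound is $O(1)$ for $m\le e^{\Delta/400}$. For larger $m$ the first is $O(\log(2m))$. Therefore
$$
\frac{\mathbb E[\alpha(G)-|I|]}{\ell^2}\le
\begin{cases}C/m,& m\le e^{\Delta/400},\\ C\log(2m)/m,&\text{all }m.\end{cases} \tag{9}
$$

#### A.4.3. Realization as a GNN

Simulating a local algorithm by means of random features is standard [9, 21]. We give the construction to show that its size does not depend on $\ell$.

Round the labels to $M$ equally likely values. The input consists of the constant $1$ and of one-hot encodings of the label and of $\nu$. With $\sigma$ the ReLU, layers of order zero use no hops. They compute $\min(y,1)=\sigma(y)-\sigma(y-1)$ for $y\ge0$, and they compute every Boolean function of finitely many bits exactly.

After one multiplication by $\mathbf A$, each user can form $M^2$ bits that list the pairs of labels on its incident edges. The update $\mathbf Y\mapsto\min((\mathbf I+\mathbf A)\mathbf Y,1)$ spreads these lists by one hop. After $6m+2$ hops in total, user $i$ holds all edges incident to $N_{6m+1}(i)$. If the labels on $N_{6m+2}(i)$ are distinct, its decision is a fixed Boolean function of these bits and of its input. Let $\mathbf y$ be the vector of values of this function, extended arbitrarily to the other inputs.

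The last layer outputs $\mathbf p=\sigma((\mathbf I-\mathbf A)\mathbf y)$, which is always the indicator of an independent set. It agrees with $I$ at every user $i$ for which $N_{6m+3}(i)$ has distinct labels. The expected number of other users is at most $C\Delta^3m^4\ell^2/M$. This is below $\ell^2/m$ for some $M$ that depends only on $m$ and $\Delta$. So (9) also holds for this GNN, which uses $6m+3$ hops.

*Proof of parts (ii) and (iii).* For $T<9$ the upper bounds are trivial. Otherwise take $m=\lfloor(T-3)/6\rfloor$. Then (9) bounds $D_\ell(\Phi_T)-D_\ell^*$. If $m>e^{\Delta/400}$, then $\log(2m)/m\le C/\sqrt\Delta$. Together with Theorem 1, this gives the bound on the deficit in (ii).

To pass to optimality gaps, choose one user from each nonempty box in every fifth row and every fifth column. These users are almost surely independent, so $\mathbb E\alpha(G)\ge c\ell^2$. By (1), also $\alpha(G)\le9\ell^2/a$. Hence $1-U_\ell(\Phi)/U^*_\ell$ and $D_\ell(\Phi)-D_\ell^*$ agree up to absolute factors. The rest of (ii) now follows from (9).

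For (iii), take $c_0$ small enough that $c_0\sqrt\Delta\le e^{\Delta/400}$ for all $\Delta\ge1$. The upper bound then follows from (ii). By (i) and Theorem 1, after decreasing $c_0$ if necessary,
$$
D_\ell(\Phi)-D_\ell^*\ge\frac cT-\frac9\ell-\frac C{\sqrt\Delta}\ge\frac c{2T}.\qquad∎
$$

### A.5. Proof of Theorem 4

The waste at $z$ depends only on $X\cap B(z,3)$. So the density of $\mu$ at $z$, and its atom there if it has one, are translation-equivariant functions of the seed and of the marked users within distance $b=T+4$ of $z$.

For $\ell\ge2b$, cut $Q^+$ along the lines where a coordinate equals $b$ or $\ell-b$. This gives a central square, four side rectangles and four corners. A point of the central square sees no side of $Q_\ell$. A point of a side rectangle sees only the corresponding side, and a point of a corner sees only the two sides that meet there. By translation invariance of the Poisson process,
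$$
\mathbb E\mu(Q^+)=A_2(\ell-2b)^2+A_1(\ell-2b)+A_0,
$$
where the coefficients do not depend on $\ell$. They are nonnegative because $\mu$ is.

For $\ell\ge\ell_0\ge4b$ we have $(\ell-2b)/\ell\le1\le2(\ell_0-2b)/\ell_0$. After division by the area of the network, the three terms at size $\ell$ are therefore at most $4$, $2$ and $1$ times their values at size $\ell_0$. By the identity in (2),
$$
D_\ell(\Phi)\le4\Big(D_{\ell_0}(\Phi)+\frac4{\ell_0}+\frac4{\ell_0^2}\Big)\le4D_{\ell_0}(\Phi)+\frac{17}{\ell_0}.
$$
The last assertion of the theorem follows from Theorem 3(ii). ∎
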